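\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\setlist{nolistsep}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1:}}

\begin{document}

\title{\textbf{A Short Proof of the Limit Theorems for Nonparametric
Panel Quantile Regressions with Large $T$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives one short proof of the two limit theorems of \citet{chen}
for local linear quantile regression with fixed effects, unsmoothed and
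smoothed. Its probabilistic tools are Bernstein's inequality and the Lindeberg
central limit theorem. The incidental-parameter bias of the smoothed estimator
is computed by deleting one observation. This uses no third derivative of the
loss, so the smoothing bandwidth may be almost as small as $1/(Th^d)$, where $h$
is the local linear bandwidth and $d$ is the number of regressors. For such a
bandwidth the two estimators are equivalent, and the unsmoothed one needs no
theory of its own. The rate conditions also become weaker: for the unsmoothed
estimator, $N^2\ll Th^d$ is replaced by $N(\log T)^2\ll Th^d$. The proof further
shows that the absence of bias claimed for the smoothed estimator at interior
points requires a kernel condition, which all symmetric kernels satisfy.

\vspace{0.2cm}
\noindent\textbf{Keywords}: Fixed effects, local linear quantile regression,
smoothing, leave-one-out, incidental parameters.

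\noindent\textbf{JEL codes}: C14, C21, C23.
\end{abstract}

\section{Introduction}

This paper is about the large $T$ theory of the panel model
\begin{equation}\label{model1}
\mathsf{Q}_{Y_{it}}[\tau\,|\,X_{it}=x,\alpha_i=a]=q_\tau(x)+\lambda_\tau(a),
\qquad i\le N,\ t\le T.
\end{equation}
The left-hand side is the conditional $\tau$-quantile of an outcome $Y_{it}$
given regressors $X_{it}\in\mathbb{R}^d$ and an unobserved effect $\alpha_i$.
Both functions on the right are unknown. The target is the gradient
$\beta_\tau(x)$ of $q_\tau$, called the quantile partial effect.

\citet{chen} estimates $\beta_\tau(x)$ by local linear quantile regression
(LLQR) with bandwidth $h$, and by a version (LLSQR) in which the check loss is
smoothed with a second bandwidth $b$. Each individual contributes about $n=Th^d$
observations. Chen's two theorems say that both estimators are asymptotically
normal, the first when $N^2\ll n$ and the second, with an explicit
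incidental-parameter bias, when $N\asymp n$. They are proved separately, through
ten lemmas. The first proof uses a maximal inequality for VC classes and
successive improvements of convergence rates. The second uses uniform bounds on
the third derivatives of the criterion and a fourth-moment calculation for a
product of two sample averages.

We prove both theorems together. The argument has three parts.
\begin{enumerate}
\item The sample Hessian of the smoothed criterion converges uniformly as soon
as $nb\gg\log T$. This convergence, without any rate, reduces the LLSQR
estimator to a sum of $N$ independent scores, each of which involves one
estimated scalar intercept.
\item Deleting one observation moves that intercept by $O(1/n)$, which is small
compared with $b$. A first-order expansion therefore gives the mean of the score
up to $o(1)$. The bias comes from the identity $\int\psi\psi'=\tau-1/2$, where
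$\psi$ is the derivative of the smoothed loss.
\item The two criteria differ locally by $O(b^2)$, so their minimizers differ by
$O(b)$. If $N(\log T)^2\ll n$, we may choose
$(\log T)/n\ll b\ll(Nn)^{-1/2}$, and the LLQR theorem follows.
\end{enumerate}
The last step depends on having avoided third derivatives. Bounding them calls
for $nb^3\to\infty$, which is incompatible with $b\ll(Nn)^{-1/2}$.

\vspace{0.3cm}
\noindent\textbf{Other Related Literature}

We know of no other proof of Chen's theorems. The closest work concerns the
linear model of \citet{koenker}, without kernel weights. For the unsmoothed
estimator, \citet{kgm} prove asymptotic normality when $N^2(\log N)^3\ll T$, and
\citet{ggv} when $N(\log T)^2\ll T$. \citet{gk} find the bias of the smoothed
estimator when $N\asymp T$. Recently, \citet{cw} and \citet{ahw} obtained the
bias of the unsmoothed estimator, even for $N\ll T^3$; see \citet{cgww} for
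two-way effects. The two one-way papers combine convexity with an exact
representation of the profiled score through ranks and beta distributions. That
route does not apply directly here. With kernel weights, the rank of the fitted
intercept is random and depends on the regressors. Moreover, the smoothed loss
is not convex.

Several of our ingredients come from earlier work. Treating the mean of each
individual's remainder separately, and averaging the centred remainders over
individuals, is the strategy of \citet{ggv}, \citet{cw} and \citet{ahw}. The
last two also evaluate the profiled score at a nonrandom slope, and their exact
identities have a leave-one-out interpretation. Leave-one-out expansions of
residuals are familiar from robust regression; see \citet{ek}. The
density-weighted centring of the regressors is that of \citet{kgm}. Using the
convex check loss to localize the smoothed estimator follows \citet{gk} and
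\citet{chen}, with a bound from \citet{horowitz}. Smoothing as a device for
studying an unsmoothed estimator goes back at least to \citet{amemiya}, and
comparing minimizers through curvature is standard \citep{hp}. Our contribution
is to show that the leave-one-out step works for bandwidths so small that one
argument covers both estimators.

\vspace{0.3cm}
\noindent\textbf{Structure of the Paper}

Sections 2 and 3 recall the model and the estimators. Section 4 states the two
theorems and compares them with the original statements. Section 5 concludes,
and the appendix contains the complete proofs.

\section{The Model and an Example}

Fix $\tau\in(0,1)$ and treat $\lambda_i=\lambda_\tau(\alpha_i)$ as nonrandom.
Then \eqref{model1} reads
\[
Y_{it}=q_\tau(X_{it})+\lambda_i+u_{it},\qquad P[u_{it}\le0\,|\,X_{it}]=\tau .
\]
The regressors take values in $\cX\subset\mathbb{R}^d$. We write
$\beta_\tau=\dot q_\tau$ for the gradient of $q_\tau$ and $\ddot q_\tau$ for its
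Hessian. An example is $Y_{it}=\ell(X_{it})+\alpha_i+s(X_{it})\epsilon_{it}$,
with $s>0$ and $\epsilon_{it}$ independent of $(X_{it},\alpha_i)$. In that case
$q_\tau=\ell+\mathsf{Q}_\epsilon(\tau)s$.

\section{The Estimators}

Let $K$ be a bounded nonnegative kernel on $\mathbb{R}^d$. Let $g$ be a
continuously differentiable function on $\mathbb{R}$ that vanishes outside
$[-1,1]$ and integrates to one; it may take negative values. With
$G(z)=\int_z^\infty g$, the check loss and its smoothed version are
\[
\rho(w)=(\tau-\one\{w\le0\})w,\qquad \varrho(w)=(\tau-G(w/b))w .
\]
The LLQR estimator $\hat\beta_\tau(x)$ is the $\beta$-component of a minimizer of
\begin{equation}\label{crit}
\sum_{i=1}^N\sum_{t=1}^T\rho\big(Y_{it}-\eta_i-(X_{it}-x)^\top\beta\big)
K\Big(\frac{X_{it}-x}{h}\Big)
\end{equation}
over $(\eta_1,\ldots,\eta_N,\beta)\in\mathbb{R}^{N+d}$. Replacing $\rho$ by
$\varrho$ gives the LLSQR estimator $\check\beta_\tau(x)$. We show that global
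minimizers exist with probability tending to one, and our results hold for any
measurable choice of them. Throughout, $N,T\to\infty$, $h,b\to0$ and $n=Th^d$.

\section{Asymptotic Results}

An \emph{interior point} is a fixed $x=x_0$ in the interior of $\cX$. A
\emph{boundary point} is $x=x_0+hv_0\in\cX$, with $x_0$ on the boundary of $\cX$
and $v_0$ fixed; \citet{chen} puts $x_0=0$. Let
\[
\cB=\{v\in\operatorname{supp}K:\ x+hv\in\cX\}.
\]
As in that paper, $\cB$ is taken to be the same set for all small $h$, and
Taylor's formula is taken to apply between points of $\cX$ near $x_0$. Both hold
automatically at interior points, and at all boundary points of a rectangle or
other convex polytope. Put
\begin{gather*}
c_0=\int_\cB K,\qquad \cC_1=\int_\cB vK,\qquad \mu=\cC_1/c_0,\qquad
\cC=\int_\cB(v-\mu)(v-\mu)^\top K,\\
d_0=\int_\cB K^2,\qquad \cD_1=\int_\cB vK^2,\qquad
\cK_1=\int vv^\top K,\qquad \cK_2=\int vv^\top K^2,
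\end{gather*}
where $K=K(v)$ and the integrals are with respect to $v$.

\subsection{Asymptotic Distribution of the LLQR Estimator}

The assumptions are those of \citet{chen}, with the same labels.
\begin{enumerate}
\item[(A1)] The set $\cX$ is compact.
\item[(A2)] The pairs $(Y_{it},X_{it})$ are independent over $(i,t)$, and their
law does not depend on $t$.
\item[(A3)] $X_{it}$ has a density $f_{X,i}$, and $u_{it}$ has a conditional
density $f_{u,i}(\cdot|z)$ given $X_{it}=z$. Both $f_{X,i}(z)$ and
$f_{u,i}(0|z)$ are bounded away from zero and infinity, uniformly in $i$ and
$z\in\cX$.
\item[(A4)] The first derivatives of $f_{X,i}(z)$, the first derivatives of
$f_{u,i}(y|z)$ in $y$ and in $z$, and the second and third derivatives of
$q_\tau(z)$ are bounded, uniformly in $i$, $z\in\cX$ and $y$ in a neighbourhood
of zero.
\item[(A5)] The support of $K$ is bounded, and all moments of $K$ of orders one
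and three vanish.
\item[(A6)] We have $c_0>0$, the matrix $\cC$ is positive definite, and the limits
\[
\bar f_X=\lim\frac1N\sum_{i=1}^Nf_{X,i}(x_0),\qquad
\bar f=\lim\frac1N\sum_{i=1}^Nf_i
\]
exist, where $f_i=f_{X,i}(x_0)f_{u,i}(0|x_0)$. We write
$\sigma(x_0)=\bar f_X/\bar f^{\,2}$.
\item[(A7)] $N\asymp T^{c_N}$ and $h\asymp T^{-c_h}$, where
$0<c_N<\frac2{d+4}$ and $\frac1{d+4}<c_h<\frac{1-2c_N}d$.
\end{enumerate}

\rem{1.1} Assumption (A7) gives $N^2/n\to0$, $(\log T)^2/N\to0$, $nh^4\to0$ and
$Nh^2\to0$. It therefore implies
\begin{equation}\label{rate1}
N(\log T)^2/n\to0,\qquad nh^4\to0,\qquad Nnh^6\to0 .
\end{equation}

\begin{thm}\label{thm1}
Assume (A1)--(A6), and either (A7) or the weaker condition \eqref{rate1}.

(i) At an interior point,
\[
\sqrt{NTh^{d+2}}\,\big[\hat\beta_\tau(x)-\beta_\tau(x)\big]\tod
\cN\big(0,\ \tau(1-\tau)\sigma(x)\cK_1^{-1}\cK_2\cK_1^{-1}\big).
\]

(ii) At a boundary point,
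\[
\sqrt{NTh^{d+2}}\,\big[\hat\beta_\tau(x)-\beta_\tau(x)-hB^{(1)}\big]\tod
\cN\big(0,\ \tau(1-\tau)\sigma(x_0)\Omega\big),
\]
where
\[
\Omega=\cC^{-1}\Big[\int_\cB(v-\mu)(v-\mu)^\top K^2\Big]\cC^{-1},\qquad
B^{(1)}=\tfrac12\,\cC^{-1}\int_\cB\big(v^\top\ddot q_\tau(x_0)v\big)(v-\mu)K .
\]
\end{thm}

\rem{1.2} At an interior point $\cB=\operatorname{supp}K$. Then (A5) gives
$\mu=0$, $\cC=\cK_1$, $B^{(1)}=0$ and $\Omega=\cK_1^{-1}\cK_2\cK_1^{-1}$. So the
formula in (ii) reduces to the one in (i), and the proofs need not distinguish
the two kinds of points.

\subsection{Asymptotic Distribution of the LLSQR Estimator}

For the smoothed estimator, the assumptions of \citet{chen} are as follows.
\begin{enumerate}
\item[(B1)] Conditions (A1)--(A6) are in force.
\item[(B2)] The derivatives of $f_{u,i}(y|z)$ in $y$ of orders up to $m+2$ are
continuous and uniformly bounded.
\item[(B3)] The function $g$ is even, and $\int s^jg(s)\,ds=0$ for $1\le j<m$,
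where $m\ge4$.
\item[(B4)] $N/n\to\kappa^2$ with $0<\kappa<\infty$. The bandwidths
$h\asymp T^{-c_h}$ and $b\asymp T^{-c_b}$ satisfy $nh\to\infty$, $nh^3\to0$,
$nb^3\to\infty$, $nb^m\to0$ and $b^m\ll h^2\ll b$.
\end{enumerate}

\rem{2.1} We have written (B4) in the form given in Remark 2.1 of \citet{chen}
and used in the proofs there. (The displayed range for $c_h$ in that paper has
misprints: its unions should be intersections, and its last denominator should
be $d$.) We need only the following consequence of (B4):
\begin{equation}\label{rate2}
N/n\to\kappa^2\in(0,\infty),\qquad nh^3\to0,\qquad nb^m\to0,\qquad
nb/\log T\to\infty .
\end{equation}

\begin{thm}\label{thm2}
Assume (B1)--(B3), and either (B4) or the weaker condition \eqref{rate2}. Let
\[
B^{(2)}=-\frac{\tau-1/2}{\bar f}\,\cC^{-1}\big(\cD_1/c_0-\cC_1d_0/c_0^2\big).
\]

(i) At an interior point,
\[
\sqrt{NTh^{d+2}}\,\big[\check\beta_\tau(x)-\beta_\tau(x)\big]\tod
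\cN\big(\kappa B^{(2)},\ \tau(1-\tau)\sigma(x)\cK_1^{-1}\cK_2\cK_1^{-1}\big).
\]
Here $B^{(2)}=0$ if $\int vK^2=0$, and in particular if $K(-v)=K(v)$.

(ii) At a boundary point,
\[
\sqrt{NTh^{d+2}}\,\big[\check\beta_\tau(x)-\beta_\tau(x)-hB^{(1)}\big]\tod
\cN\big(\kappa B^{(2)},\ \tau(1-\tau)\sigma(x_0)\Omega\big).
\]
\end{thm}

\rem{2.2} \citet{chen} states part (i) with mean zero. For $\tau\ne1/2$ this is
correct exactly when $\int vK^2=0$, which does not follow from (A5). For example,
let $d=1$, let $P_5$ be the fifth Legendre polynomial, and take
$K(v)=\frac5{12}(1+v^4+P_5(v))$ on $[-1,1]$. This kernel is nonnegative because
$|P_5|\le1$, and it satisfies (A5) by orthogonality. But
$\int vK^2=2(\frac5{12})^2\int_{-1}^1v^5P_5>0$. Thus part (i) gives the original
conclusion whenever it is true, and the correct mean otherwise.

\rem{2.3} The proof gives the expansion \eqref{linear} below. Apply it to the
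full panel and to its two halves, with the same $h$ and $b$. The linear terms of
the halves average to that of the full panel, while the bias $B^{(2)}/n$ doubles.
Hence the half-panel jackknife of \citet{dj} removes $\kappa B^{(2)}$ and leaves
the variance unchanged, as stated in Remark 2.3 of \citet{chen}.

\section{Conclusion}

Both limit theorems follow from uniform convergence of a sample Hessian and the
effect of deleting one observation. Because these steps allow very small
smoothing bandwidths, the unsmoothed estimator is handled by a comparison of
criteria. Like \citet{chen}, we assume independence over time, and we do not
obtain the law of the LLQR estimator when $N\asymp Th^d$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Main Results}

\subsection{Notation and Elementary Facts}

In this subsection and the next we assume (A1)--(A6) and
\begin{equation}\label{rate}
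N/n\to\kappa^2<\infty,\qquad nh^4\to0,\qquad nb/\log T\to\infty,\qquad
\sqrt{Nn}\,(h^3+b^m)\to0,
\end{equation}
in one of two cases. In \emph{Case 1}, $\kappa=0$ and $m=1$. In \emph{Case 2},
(B2) and (B3) hold.

Put $\delta=b^{1/3}$, so that $\sqrt b=o(\delta)$. All statements are for large
$T$. The generic constants $c,C>0$ and the bounds implied by $O(\cdot)$ and
$o(\cdot)$ are nonrandom. They are uniform in $i$, $t$, $v\in\cB$ and parameters
of norm at most $\delta$.

\medskip\noindent\textbf{Reparametrization.}
Let $V_{it}=(X_{it}-x)/h$, $K_{it}=K(V_{it})$ and
$W_{it}=(1,(V_{it}-\mu)^\top)^\top$. The vector $W_{it}$ is bounded when
$K_{it}\neq0$. Define $e_{it}=u_{it}+r(V_{it})$, where
\[
r(v)=q_\tau(x+hv)-q_\tau(x)-hv^\top\beta_\tau(x)-h^2v^\top B^{(1)}.
\]
By Taylor's formula,
$r(v)=h^2\{\frac12v^\top\ddot q_\tau(x_0)v-v^\top B^{(1)}\}+O(h^3)$. Since
$\int_\cB(v-\mu)v^\top K=\cC$, the definition of $B^{(1)}$ gives
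\begin{equation}\label{r}
r(v)=O(h^2),\qquad \int_\cB(v-\mu)\,r\,K=O(h^3).
\end{equation}
Change variables to $\phi=h(\beta-\beta_\tau(x)-hB^{(1)})$ and
$a_i=\eta_i-\lambda_i-q_\tau(x)+\mu^\top\phi$, and let
$\theta_i=(a_i,\phi^\top)^\top$. The residual in \eqref{crit} becomes
$e_{it}-\theta_i^\top W_{it}$. Put
\[
L_i(\theta)=\frac1n\sum_tK_{it}\,\varrho(e_{it}-\theta^\top W_{it}),\qquad
L_i^0(\theta)=\frac1n\sum_tK_{it}\,\rho(e_{it}-\theta^\top W_{it}).
\]
The LLSQR estimates $\check\theta_i$ minimize $\sum_iL_i(\theta_i)$, and the LLQR
estimates $\hat\theta_i$ minimize $\sum_iL_i^0(\theta_i)$, with $\phi$ common to
all $i$. The theorems concern $\sqrt{Nn}\,\check\phi$ and $\sqrt{Nn}\,\hat\phi$.

\medskip\noindent\textbf{The smoothed loss.}
We have $|\varrho(w)-\rho(w)|\le Cb\,\one\{|w|\le b\}$. The derivative
$\psi=\varrho'$ is bounded, and it equals $\tau-1$ for $w\le-b$ and $\tau$ for
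$w\ge b$. Also $\psi'(w)=k(w/b)/b$, where $k(s)=2g(s)+sg'(s)$. Integration by
parts gives $\int s^jk=(1-j)\int s^jg$. Hence
\begin{equation}\label{psi}
\int\psi'=1,\qquad \int\psi\psi'=\frac{\tau^2-(\tau-1)^2}2=\tau-\frac12,\qquad
\int w^j\psi'(w)\,dw=0\quad(1\le j<m).
\end{equation}
Let $J(w)=b^{-1}\one\{|w|\le2b\}$, so that $|\psi'|\le CJ$. The function $k$ is
uniformly continuous and vanishes outside $[-1,1]$, and $1/n=o(b)$. So, uniformly
over $|\tilde w-w|\le C/n$,
\begin{equation}\label{cont}
\psi'(\tilde w)=\psi'(w)+o(1)J(w),\qquad
|\varrho(\tilde w)-\rho(\tilde w)|\le Cb^2J(w).
\end{equation}

\medskip\noindent\textbf{Two expectations.}
The pair $(u_{it},V_{it})$ has density $h^dp_i$, where, for $y$ near zero,
\[
p_i(y,v)=f_{u,i}(y|x+hv)f_{X,i}(x+hv)=f_i+O(|y|+h).
\]
Each $\varphi\in\{\psi',\psi\psi',J\}$ vanishes outside $[-2b,2b]$ and has
$\int|\varphi|\le C$. Thus, for $\|\theta\|\le\delta$ and any function $\omega$
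bounded by $C$ on $\cB$,
\begin{equation}\label{delta}
h^{-d}\,\Ex\big[K_{it}\,\omega(V_{it})\,\varphi(e_{it}-\theta^\top W_{it})\big]
=f_i\Big(\int_\cB\omega K\Big)\Big(\int\varphi\Big)+o(1).
\end{equation}
Next, let $F$ be the distribution function of $u_{it}$ given $V_{it}=v$. In both
cases it has $m$ bounded derivatives near zero. Since
$\psi(z)=\tau-\int\one\{z\le w\}\psi'(w)\,dw$, Taylor's formula in $w$ and
\eqref{psi} give, for $|a|\le\delta$,
\begin{equation}\label{score}
\begin{split}
\Ex[\psi(e_{it}-a)\,|\,V_{it}=v]&=\tau-\int F(a-r(v)+w)\psi'(w)\,dw\\
&=F(0)-F(a-r(v))+O(b^m).
\end{split}
\end{equation}
At $a=0$ this is $O(h^2+b^m)=o(n^{-1/2})$. The gradient
$\nabla L_i(0)=-n^{-1}\sum_tK_{it}W_{it}\psi(e_{it})$ has variance $O(1/n)$ by
independence, so
\begin{equation}\label{grad}
\Ex\nabla L_i(0)=o(n^{-1/2}),\qquad \Ex\|\nabla L_i(0)\|^2=O(1/n).
\end{equation}

\subsection{Lemmas Common to Both Theorems}

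Let $H=\operatorname{diag}(c_0,\cC)$, which is positive definite.

\begin{lemma}\label{lem1}
There is an event $\cE$ with $P[\cE^c]=O(T^{-3})$ on which, for all $i\le N$:
\begin{enumerate}
\item[(a)] $\|\nabla L_i(0)\|\le\sqrt b$, and $|L_i-L_i^0|\le Cb$ on
$\mathbb{R}^{d+1}$;
\item[(b)] $\nabla^2L_i=f_iH+o(1)$ and $|L_i-L_i^0|\le Cb^2$ on the ball
$\|\theta\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For independent $\xi_t$ with $|\xi_t|\le C$ and $\sum_t\Ex\xi_t^2\le C\nu$,
Bernstein's inequality states that
\[
P\Big[\Big|\sum_t(\xi_t-\Ex\xi_t)\Big|>z\Big]
\le2\exp\Big(-\frac{z^2}{2C\nu+4Cz/3}\Big).
\]
If $\nu\ge\log T$, the sum is therefore within $O(\sqrt{\nu\log T})$ of its mean,
except with probability $T^{-d-5}$. Apply this with $\nu=n$ to $K_{it}$ and to
the entries of $K_{it}W_{it}\psi(e_{it})$. Apply it with $\nu=nb$, as
\eqref{delta} allows, to
\[
bK_{it}J(e_{it}-\theta^\top W_{it})\quad\text{and the entries of}\quad
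bK_{it}W_{it}W_{it}^\top\psi'(e_{it}-\theta^\top W_{it}),
\]
for $\theta$ in a $(1/T)$-net of the ball with $O(T^{d+1})$ points. Since
$N=O(T)$, there are $O(T^{d+2})$ sums in all. Let $\cE$ be the event that each
obeys its bound.

On $\cE$ we have $n^{-1}\sum_tK_{it}\le C$. By \eqref{grad} we also have
$\nabla L_i(0)=O(\sqrt{(\log T)/n})=o(\sqrt b)$. This gives (a). At the points of
the net, \eqref{delta} and $\log T=o(nb)$ give
\[
\nabla^2L_i(\theta)=f_iH+o(1),\qquad
n^{-1}\sum_tK_{it}J(e_{it}-\theta^\top W_{it})\le C .
\]
Since $1/T\le1/n$, \eqref{cont} now gives (b) on the whole ball.
\end{proof}

\begin{lemma}\label{lem2}
On $\cE$ both criteria attain their minima, and all minimizers satisfy
$\check\theta_i=O(\sqrt b)$ and $\hat\theta_i=O(\sqrt b)$. In particular, they lie
in the ball of radius $\delta$.
\end{lemma}

\begin{proof}
Let $\Lambda_i$ stand for $L_i$ or $L_i^0$. For $\|\theta\|\le\delta$, Taylor's
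formula for $L_i$ and Lemma \ref{lem1} give
\[
c\|\theta\|^2-Cb\le\Lambda_i(\theta)-\Lambda_i(0)\le C\|\theta\|^2+Cb .
\]
On the sphere $\|\theta\|=\delta$ the lower bound exceeds $c\delta^2/2$. The
function $L_i^0$ is convex and within $Cb$ of $L_i$. So outside the ball
$\Lambda_i(\theta)-\Lambda_i(0)\ge c\delta\|\theta\|/2-Cb$. It follows that minima
are attained, and that $\Lambda_i(\theta)\le\Lambda_i(0)+O(b)$ forces
$\theta=O(\sqrt b)$.

At a minimizer, $\Lambda_i(a_i,\phi)\le\Lambda_i(0)$ for at least one $i$, so
$\phi=O(\sqrt b)$. Then
$\Lambda_i(a_i,\phi)\le\Lambda_i(0,\phi)\le\Lambda_i(0)+O(b)$ for every $i$.
\end{proof}

We now hold the slope at $\phi=0$. The two blocks of $-n\nabla L_i(a,0)$ are
\[
R_i(a)=\sum_tK_{it}\psi(e_{it}-a),\qquad
S_i(a)=\sum_tK_{it}(V_{it}-\mu)\psi(e_{it}-a).
\]
Let $\tilde a_i$ be the smallest zero of $R_i$ in $[-\delta,\delta]$, or $0$ if
there is none. Put
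\[
\gamma=-\frac{\tau-1/2}{c_0}\int_\cB(v-\mu)K^2=\bar f\,\cC B^{(2)}.
\]

\begin{lemma}\label{lem3}
On $\cE$ we have $R_i(\tilde a_i)=0$. Moreover,
\[
\Ex\|S_i(\tilde a_i)-S_i(0)\|^2=o(n),\qquad
\sqrt{N/n}\ \Ex S_i(\tilde a_i)=\kappa\gamma+o(1).
\]
\end{lemma}

\begin{proof}
We drop the index $i$ from random quantities.

\noindent\textbf{Step 1 (Second moment):}
On $\cE$, Lemma \ref{lem1} gives $R(0)=o(n\delta)$ and
\begin{equation}\label{slopes}
R'(a)=-n\{c_0f_i+o(1)\},\qquad S'(a)=o(n)\qquad(|a|\le\delta).
\end{equation}
So $R(-\delta)\ge cn\delta$ and $R(\delta)\le-cn\delta$. Hence $R(\tilde a)=0$,
$|\tilde a|\le C|R(0)|/n$ and $S(\tilde a)-S(0)=o(|R(0)|)$. Off $\cE$ we use
$|\tilde a|\le\delta$ and $S=O(T)$. Since $\Ex R(0)^2=O(n)$ by \eqref{grad}, we
obtain $\Ex\|S(\tilde a)-S(0)\|^2=o(n)$ and $\Ex\tilde a^2=O(1/n)$.

\noindent\textbf{Step 2 (Deleting one observation):}
Define $a^*$ in the same way as $\tilde a$, but with the term $t=1$ removed from
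$R$. Then $|a^*|\le\delta$, and $a^*$ is independent of $(u_1,V_1)$. Put
$w=e_1-a^*$. The removed term is bounded and $n\delta\to\infty$, so on $\cE$ the
shortened sum still changes sign. It therefore vanishes at $a^*$, which means
that $R(a^*)=K_1\psi(w)$. By \eqref{slopes},
\[
\tilde a-a^*=\frac{K_1\psi(w)}{nc_0f_i}+o(1/n)\qquad\text{on }\cE .
\]
In particular $\Ex(a^*)^2=O(1/n)$. The mean value theorem and \eqref{cont} give
\begin{equation}\label{loo}
\psi(e_1-\tilde a)=\psi(w)-\frac{K_1\psi(w)\psi'(w)}{nc_0f_i}
+o(1/n)J(w)+O(1)\one_{\cE^c}.
\end{equation}
This also holds off $\cE$, because $\psi$ and $\psi'/n$ are bounded.

Since $R(\tilde a)=0$ on $\cE$, replacing $\mu$ by another constant does not
change $S(\tilde a)$ there. We choose
\[
\mu_i=\frac{\int_\cB v\,p_i(0,v)K}{\int_\cB p_i(0,v)K}=\mu+O(h).
\]
The observations are exchangeable and $\tilde a$ is symmetric in them, so
\[
\Ex S(\tilde a)=T\,\Ex[K_1(V_1-\mu_i)\psi(e_1-\tilde a)]+O(T^{-2}).
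\]
Insert \eqref{loo}. Its last term contributes $O(T^{-2})$. For the two middle
terms, condition on $a^*$ and use $T/n=h^{-d}$, \eqref{delta} and \eqref{psi}.
They contribute $\gamma+o(1)$ and $o(1)$. Hence
\begin{equation}\label{mean}
\Ex S(\tilde a)=n\,\Ex M(a^*)+\gamma+o(1),\qquad
M(a)=h^{-d}\,\Ex[K_1(V_1-\mu_i)\psi(e_1-a)].
\end{equation}

\noindent\textbf{Step 3 (The nonrandom function $M$):}
Let $\zeta(y)=\int_\cB(v-\mu_i)p_i(y,v)K$. For $|a|\le\delta$, \eqref{score} gives
\begin{align*}
M(a)&=-\int_\cB(v-\mu_i)K(v)\int_0^{a-r(v)}p_i(y,v)\,dy\,dv+O(b^m)\\
&=-\int_0^a\zeta(y)\,dy+O(h^2|a|+h^3+b^m).
\end{align*}
The second line uses $\int_{a-r(v)}^ap_i(y,v)\,dy=r(v)\{f_i+O(|a|+h)\}$,
$\mu_i=\mu+O(h)$ and \eqref{r}. The choice of $\mu_i$ makes $\zeta(0)=0$. So the
last integral has norm at most $Aa^2$, where
$A=\sup_{|y|\le\delta}\|\zeta'(y)\|$. Since $\Ex(a^*)^2=O(1/n)$,
\[
\sqrt{N/n}\ n\,\Ex M(a^*)
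=O\Big(\sqrt{N/n}\,\big(A+\sqrt n\,h^2\big)+\sqrt{Nn}\,(h^3+b^m)\Big).
\]
By \eqref{rate} and \eqref{mean}, it remains to show that $\sqrt{N/n}\,A=o(1)$.

In Case 1 this holds because $A=O(1)$ and $N/n\to0$. In Case 2, (B2) gives
$\zeta''=O(1)$. Also $\zeta=O(h)$ on a fixed neighbourhood of zero, because
$p_i(y,v)$ varies by $O(h)$ over $v\in\cB$ and $\int_\cB(v-\mu_i)K=O(h)$.
Therefore
\[
\zeta'(y)=\frac{\zeta(y+\sqrt h)-\zeta(y)}{\sqrt h}+O(\sqrt h)=O(\sqrt h)
\qquad(|y|\le\delta),
\]
and $A=o(1)$.
\end{proof}

\begin{lemma}\label{lem4}
In both cases,
$\sqrt{Nn}\,\check\phi\tod\cN\big(\kappa B^{(2)},\ \tau(1-\tau)\sigma(x_0)\Omega\big)$.
\end{lemma}

\begin{proof}
On $\cE$, the segment from $(\tilde a_i,0)$ to $\check\theta_i$ lies in the ball
of radius $\delta$ by Lemma \ref{lem2}. Integrating the Hessian along it gives
\[
\nabla L_i(\check\theta_i)-\nabla L_i(\tilde a_i,0)
=\{f_iH+o(1)\}\begin{pmatrix}\check a_i-\tilde a_i\\ \check\phi\end{pmatrix}.
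\]
The first coordinate of each gradient is zero and $H$ is block diagonal, so
$\check a_i-\tilde a_i=o(\|\check\phi\|)$. Average the other coordinates over $i$
and use the first-order condition for $\phi$:
\[
\frac1{Nn}\sum_iS_i(\tilde a_i)=\bar f\,\cC\check\phi+o(\|\check\phi\|).
\]
The differences $S_i(\tilde a_i)-S_i(0)$ are independent over $i$. By Lemma
\ref{lem3} their sum has variance $o(Nn)$, and
\[
\frac1{\sqrt{Nn}}\sum_iS_i(\tilde a_i)=U+\kappa\gamma+o_P(1),\qquad
U=\frac1{\sqrt{Nn}}\sum_i\{S_i(0)-\Ex S_i(0)\}.
\]
The vector $U$ is a sum of $NT$ independent centred terms, each
$O((Nn)^{-1/2})$, so Lindeberg's condition holds. When $K_{it}\ne0$ we have
$\psi(e_{it})=\tau-\one\{u_{it}\le0\}$ unless $|u_{it}|\le b+Ch^2$. Thus, given
$V_{it}=v$, the variable $\psi(e_{it})$ has mean $o(1)$ and second moment
$\tau(1-\tau)+o(1)$. It follows that
\[
U\tod\cN\Big(0,\ \tau(1-\tau)\bar f_X\int_\cB(v-\mu)(v-\mu)^\top K^2\Big).
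\]
The last three displays show that $\sqrt{Nn}\,\check\phi=O_P(1)$, and then that
\begin{equation}\label{linear}
\sqrt{Nn}\,\big(\check\phi-B^{(2)}/n\big)=(\bar f\,\cC)^{-1}U+o_P(1).
\end{equation}
The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The LLQR estimator does not involve $g$ or $b$, so we are free to choose them.
Take $g(s)=\frac{15}{16}(1-s^2)^2$ on $[-1,1]$. Let
$\varepsilon=\sqrt{N/n}\,\log T$, which tends to zero by \eqref{rate1}, and take
$b=\sqrt{\varepsilon/(Nn)}$. Then
\[
\sqrt{Nn}\,b=\varepsilon^{1/2}\to0,\qquad nb/\log T=\varepsilon^{-1/2}\to\infty .
\]
So \eqref{rate} holds in Case 1. On $\cE$, all $\hat\theta_i$ and
$\check\theta_i$ lie in the ball of radius $\delta$, and
\[
cN\|\hat\phi-\check\phi\|^2
\le\sum_i\big[L_i(\hat\theta_i)-L_i(\check\theta_i)\big]
\le\sum_i\big[L_i^0(\hat\theta_i)-L_i^0(\check\theta_i)\big]+2CNb^2
\le2CNb^2 .
\]
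The first inequality is Taylor's formula, with the Hessian bound of Lemma
\ref{lem1}(b); the linear term vanishes by the first-order conditions of the
smoothed problem. The second is the other bound of Lemma \ref{lem1}(b). The third
holds because the $\hat\theta_i$ minimize the unsmoothed criterion. Hence
$\sqrt{Nn}\,(\hat\phi-\check\phi)=o_P(1)$. Lemma \ref{lem4} with $\kappa=0$ and
Remark 1.2 give both parts. \qed

\subsection{Proof of Theorem \ref{thm2}}

Under \eqref{rate2} we have $\sqrt{Nn}=O(n)$, so \eqref{rate} holds in Case 2.
Lemma \ref{lem4} and Remark 1.2 give both limit laws. At an interior point
$\cC_1=0$, so $B^{(2)}=-(\tau-1/2)(\bar fc_0\cK_1)^{-1}\int vK^2$. This vanishes
if and only if $\tau=1/2$ or $\int vK^2=0$. \qed

\end{document}
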